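\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[square,numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Lb}{\mathcal{L}^{\mathrm{bud}}}
\newcommand{\Lw}{\mathcal{L}^{\mathrm{win}}}

\begin{document}

\title{Cosine Budgets for Deterministic Exchange-Free\\ Rank-Revealing QR Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Deviation Maximization pivoting of Dessole and Marcuzzi improves its view of the trailing matrix by computing a few cosines between candidate columns. We ask how much any method can gain from such information. We consider all deterministic strategies that select $k$ out of $n$ columns in exact arithmetic, never withdraw a pivot, and know only the column norms, the computed rows of $R$ and the cosines they request. For $k\le n/2$, every strategy that requests $Q$ cosines underestimates $\sigma_k(A)$ by a factor $2^{\Omega(nk/(n+Q))}/(4\sqrt k)$ on some matrix. Conversely, $\rho nk$ cosines suffice for a factor $n^{O(1/\rho^2)}$, for any $0<\rho\le1$. For $\log n\ll k\le n/2$, a polynomial guarantee therefore costs $nk$ cosines, up to a logarithmic factor. If the cosines come from one window of $w$ columns per pivot, the best factor is $2^{(1+o(1))\min\{k,n/w\}}$ up to polynomial terms, provided that $k=o(n)$ and that $w\le n/k$ or $w\ge n^{1/2+\varepsilon}$.
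\end{abstract}

\section{Introduction}

A QR factorization with column permutation reveals the $k$-th singular value of an $m\times n$ matrix $A$ if its leading triangular block of order $k$ satisfies
\begin{equation}\label{eq:rr}
\sigma_{\min}(R_{11})\ge \frac{\sigma_k(A)}{p(n)}
\end{equation}
for a polynomial $p$. The standard column pivoting (QRP) of \citet{BGo65}, whose block version is QP3 \cite{QSB98}, attains \eqref{eq:rr} only with a factor $\sqrt n\,2^k$ \cite{GEi96}. The Kahan matrix \cite{Kah66} shows that the exponential is necessary for this rule. Polynomial factors are obtained by the algorithms of \citet{CIp94} and \citet{GEi96}, which exchange columns that were already selected; see \cite{DGTY24} for the role of local maximum volume in these guarantees.

\citet{DM21} follow a different route. Their Deviation Maximization (DM) computes the cosines between at most $k_{DM}$ candidate columns, typically $64$, and uses them to choose a block of pivots. The cosines are cheap, since their number does not grow with $n$, and no pivot is ever withdrawn. The resulting algorithm, QRDM, is fast and behaves like QRP in experiments, but its analysis gives no polynomial $p$. It is natural to hope that a better use of the cosines, or a moderately larger candidate set, would give one.

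The lower bounds we know do not settle this, because they concern particular rules: the greedy algorithms in \cite{CIp94}, QRP on matrices with orthonormal rows \cite{CLHD26}, and random pivoting \cite{CSt26}. Orthonormal rows do admit a good exchange-free rule \cite{Dam26}, but this uses their structure. \citet{MWo17} bound from below the number of entries needed to approximate a positive semidefinite matrix. Their goal is a small relative error, and they count all entries, including those that the rows of $R$ supply here for free. On the positive side, one can run strong rank-revealing QR \cite{GEi96} or tournament pivoting \cite{DGG15} before fixing any pivot. This takes a number of additional inner products of order $nk$ or more, comparable with the factorization itself.

In this paper we bound what can be achieved by \emph{every} deterministic exchange-free strategy that sees $A$ through norms, rows of $R$ and requested cosines. The strategy may compute without limit, in exact arithmetic, and may remember all it has seen. Our results are the following.
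\begin{enumerate}
\item Let $k\le n/2$. With $Q$ cosines, placed adaptively anywhere in the matrix, the factor in \eqref{eq:rr} is at least $2^{nk/(6n+48Q)}/(4\sqrt k)$ (Theorem~\ref{thm:budlow}). If also $k/\log n\to\infty$, a polynomial factor requires $Q=\Omega(nk/\log n)$.
\item For every $0<\rho\le1$, a strategy with $\rho nk$ cosines and $O(1/\rho^2)$ block steps attains the factor $n^{O(1/\rho^2)}$ (Theorem~\ref{thm:budup}). Thus an arbitrarily small constant fraction of $nk$ is enough. Spending the same budget on whole rows of cosines fails exponentially when $\rho<1$ is fixed and $k\le n/2$ (Proposition~\ref{prop:rows}).
\item Suppose the cosines come from one window of $w$ columns per pivot, which includes QRDM with $w=k_{DM}+1$. For $k\le n/2$, a polynomial factor is possible if and only if $\min\{k,n/w\}=O(\log n)$. For $k=o(n)$, and $w\le n/k$ or $w\ge n^{1/2+\varepsilon}$, the best factor is $2^{(1+o(1))\min\{k,n/w\}}$ up to polynomial terms (Corollary~\ref{cor:win}).
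\end{enumerate}
In particular, when $n\ge(k_{DM}+2)k$, no deterministic way of choosing $k_{DM}$ candidates and using their cosines improves on the base $2$ of QRP, which computes no cosine at all. The lower bounds do not apply to randomized sketching \cite{DGu17} or to algorithms with exchanges.

Section~\ref{sec:model} defines the strategies. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} presents the algorithms. Section~\ref{sec:impl} comments on cost and finite precision, and Section~\ref{sec:concl} lists what remains open. Auxiliary results are collected in the Appendix.

\subsection{Notation}
All matrices are real, $n\ge2$, and $[n]=\{1,\dots,n\}$. The columns of $A$ are $\mathbf a_1,\dots,\mathbf a_n$, and $A_J$ is the submatrix with column indices in $J$. Singular values are in nonincreasing order, with $\sigma_i(M)=0$ for $i>\rank(M)$. We write $\Vert\cdot\Vert$ for the $2$-norm, $M^+$ for the pseudoinverse, $\I$ for the identity and $\preceq$ for the positive semidefinite order.

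\section{Pivoting strategies based on cosines}\label{sec:model}

Fix $1\le k\le n$ and a matrix $A$ of rank at least $k$, with any number of rows. Suppose that distinct pivots $p_1,\dots,p_t$ have been chosen. Let $C^{(t)}$ be the projection of $A$ onto the orthogonal complement of $\mathbf a_{p_1},\dots,\mathbf a_{p_t}$, and let $\mathbf c_j^{(t)}$ be its columns. Up to an orthogonal factor and null columns, $C^{(t)}$ is the trailing matrix $R_{22}^{(t)}$. In the original column order, row $t$ of $R$ is
\[
r_{tj}=\frac{(\mathbf c_{p_t}^{(t-1)})^T\mathbf c_j^{(t-1)}}{\Vert\mathbf c_{p_t}^{(t-1)}\Vert},\qquad j\in[n],
\]
or zero if the denominator vanishes. We have
\begin{equation}\label{eq:gram}
\mathbf a_i^T\mathbf a_j=\sum_{l\le t}r_{li}r_{lj}+(\mathbf c_i^{(t)})^T\mathbf c_j^{(t)} .
\end{equation}

\begin{defn}
A \textbf{strategy} is a deterministic procedure that chooses $p_1,\dots,p_k$ one after the other and cannot withdraw a choice. It receives $n$, $k$ and the column norms of $A$ at the start, and row $t$ of $R$ after choosing $p_t$. At any time it may make a \textbf{query} $\{i,j\}$, $i\ne j$, and receive the inner product of columns $i$ and $j$ of the current matrix $C^{(t)}$.

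The strategy has \textbf{budget} $Q$ if it makes at most $Q$ queries in total. It has \textbf{window} $w$ if, before each pivot, it names one set of at most $w$ columns, queries all pairs in that set, and makes no other query.
\end{defn}

By \eqref{eq:gram} the partial column norms are always known, so a query is the same as a signed cosine. Also by \eqref{eq:gram}, a pair that has been queried once is known for $A$ and for all later trailing matrices. A block of pivots is a special case of consecutive pivots, and pivots need not belong to the window.

QRP has budget $0$. QRDM with the restricted candidate set of \cite[Section~4]{DM21} has window $k_{DM}+1$, for all values of its thresholds $\tau$ and $\delta$. Its Householder break is included, since that test reads a partial norm.

The \emph{loss} of a strategy on $A$ is
\[
\frac{\sigma_k(A)}{\sigma_{\min}(R_{11})}=\frac{\sigma_k(A)}{\sigma_k(A_{\{p_1,\dots,p_k\}})}\in[1,\infty].
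\]
We denote by $\Lb(n,k,Q)$ and $\Lw(n,k,w)$ the infimum of the worst-case loss over all strategies with budget $Q$ and with window $w$, respectively. Everything above depends on $A$ only through $A^TA$. Hence every example below can be made square by passing to $(A^TA)^{1/2}$.

\section{Worst-case lower bounds}\label{sec:lower}

We construct $A$ row by row while the strategy runs. At some point the construction stops, the remaining rows are written down, and all later answers are taken from the resulting matrix. If the earlier answers are correct for that matrix, then the strategy, being deterministic, repeats the same run on it.

Before the construction stops, the pivot $p_l$ will always have a positive entry in row $l$ and zeros in all later rows. Consequently row $l$ of $A$ is row $l$ of $R$, and $C^{(l)}$ is $A$ with its first $l$ rows set to zero. Throughout this section $0<c<1$ and $s=\sqrt{1-c^2}$.

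\subsection{Strategies with a window}

Recall the Kahan matrix $K_t=\diag(1,s,\dots,s^{t-1})\,U$, where $U$ is unit upper triangular with $-c$ above the diagonal. For $t\ge2$, the $(1,t)$ entry of $K_t^{-1}$ is $c(1+c)^{t-2}s^{1-t}$, so
\begin{equation}\label{eq:kahan}
\sigma_{\min}(K_t)\le\frac{s^{t-1}}{c(1+c)^{t-2}} .
\end{equation}
A window can be rendered useless by declaring its columns parallel. This can go on for about $n/w$ steps.

\begin{thm}\label{thm:winlow}
Let $t=\min\{k,\lfloor(n-k+1)/w\rfloor\}\ge2$. For every strategy with window $w$ there is a matrix $A$ with unit columns and $\sigma_k(A)\ge s^{t-1}$ on which the loss is at least $c(1+c)^{t-2}$. In particular, $\Lw(n,k,w)\ge2^{t-2}$.
\end{thm}
\begin{proof}
Columns are live or dead, and the live ones are partitioned into bundles. Initially each column is live, has norm $1$ and is a bundle by itself. Before pivot $i$, live columns have partial norm $s^{i-1}$ and dead columns have partial norm $0$.

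When window $i$ is named, we merge all the bundles that meet it. We answer $s^{2(i-1)}$ for two live columns, and $0$ for any other pair. If $p_i$ is live and $i<t$, we reveal the row with entries $s^{i-1}$ on the bundle of $p_i$, $-cs^{i-1}$ on the other live columns, and $0$ elsewhere. The bundle of $p_i$ then dies. If $p_i$ is dead or $i=t$, we stop. We complete the $i-1$ revealed rows by one row for each live bundle, equal to $s^{i-1}$ on the bundle and to $0$ elsewhere.

Since $c^2+s^2=1$, the column norms and partial norms are as stated. Two columns that share a bundle after window $l$ coincide from row $l$ on, so all the answers are correct.

Each window removes at most $w-1$ bundles and each revealed row removes one. At the stop there are therefore at least $n-iw+1\ge k$ live bundles. Their rows are orthogonal and have norm at least $s^{i-1}$, whence $\sigma_k(A)\ge s^{t-1}$. If $p_i$ is dead, then $R_{11}$ is singular and the loss is infinite. Otherwise the leading block of order $t$ of $R_{11}$ is $K_t$, and \eqref{eq:kahan} gives the bound. Finally, let $c\to1$.
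\end{proof}

Extreme scaling is not needed. Take $k_{DM}=64$, $n=10^4$, $k=5000$ and $c=3/5$. Then $t=76$, and every strategy with this window loses more than $7\cdot10^{14}$ on a matrix with $\sigma_1(A)/\sigma_k(A)\le\sqrt n\,s^{1-t}<2\cdot10^9$.

\subsection{Strategies with a budget}

The argument above breaks down after $n$ well placed queries, which merge all the columns. We need to resist almost $nk$ queries. Answering ``orthogonal'' every time does not work either, because a clique of $k$ orthogonal columns is a perfect choice of pivots.

We combine the two answers. A column that has been queried only a few times is declared orthogonal to the columns it was compared with, and it takes part only in rows that avoid them. A column that has been queried too often is assigned to one of $d$ fixed directions. Adversaries that colour an element once it has been compared too often are known from sorting with equality tests, see e.g.\ \cite{DGJ16}. Here the additional task is to keep a Kahan-type growth alive on all the uncoloured columns, whichever of them the strategy picks.

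We measure the growth as follows. Suppose that $p_1,\dots,p_t$ are linearly independent. Set $\varphi_j^{(0)}=1$ and, for $l\le t$,
\begin{equation}\label{eq:phi}
y_l=\frac{\varphi^{(l-1)}_{p_l}}{r_{l,p_l}},\qquad \varphi_j^{(l)}=\varphi_j^{(l-1)}-r_{lj}\,y_l .
\end{equation}
This is forward substitution for $T^T\mathbf y=(1,\dots,1)^T$, where $T$ is the leading block of order $t$ of $R_{11}$. Hence
\begin{equation}\label{eq:cert}
\sigma_{\min}(R_{11})\le\sigma_{\min}(T)\le\frac{\sqrt t}{|y_t|}.
\end{equation}

\begin{thm}\label{thm:budlow}
Let $k\le n/2$ and $x=nk/(6n+48Q)$. If $x\ge1$ and $L=\lfloor x\rfloor-1$, then for every strategy with budget $Q$ there is a matrix $A$ with unit columns and $\sigma_k(A)\ge s^L$ on which the loss is at least $(1+c)^L/\sqrt k$. In particular, for all $Q\ge0$,
\[
\Lb(n,k,Q)\ge\frac{2^{\,nk/(6n+48Q)}}{4\sqrt k}.
\]
\end{thm}
\begin{proof}
Set $d=2+\lfloor8Q/n\rfloor$ and $\lambda=(1+c)/s$. A column is \emph{free}, \emph{frozen} with a colour in $\{1,\dots,d\}$, or \emph{dead}. Dead columns have partial norm $0$. Every other column $j$ has a partial norm $u_j>0$, a current value $\varphi_j$ given by \eqref{eq:phi}, and a \emph{weight} $\omega_j=\varphi_j/u_j$. We also keep a graph $H$ on the columns and a level counter $\ell$, and some free columns are marked as \emph{waiting}. Initially $H$ is empty, $\ell=0$, and all columns are free and waiting, with $u_j=1$.

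\emph{Answering a query $\{i,j\}$.} If both columns are frozen with the same colour, we answer $u_iu_j$. Otherwise we answer $0$ and add the edge $ij$ to $H$, unless it is already present. Each free endpoint whose degree has reached $d-1$ is then frozen, one after the other, with a colour that none of its frozen neighbours has. Such a colour exists because there are $d$ of them. Thus free columns have degree at most $d-2$, and each colour class is independent in $H$.

\emph{Answering a pivot $p$.} If $p$ is dead, we stop. Otherwise we call $p$ \emph{stale} if $\omega_p<\lambda^\ell$. If $\ell=L$ and $p$ is not stale, we stop as well. In the remaining cases, let $B=\{p\}$ if $p$ is free, and let $B$ be the colour class of $p$ if it is frozen. If $p$ is stale, let $I=\emptyset$. If not, let $I$ be a maximal independent set of $H$ among the waiting free columns that are outside $B$ and have no neighbour in $B$. We reveal the row with entries
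\[
u_j\ \text{ for } j\in B,\qquad -c\,u_j\ \text{ for } j\in I,\qquad 0\ \text{ elsewhere}.
\]
The columns of $B$ die, and their colour, if any, becomes empty. Each $j\in I$ stops waiting, and $u_j$ becomes $su_j$. If now $\ell<L$ and no free column is waiting, we increase $\ell$ by one and mark all free columns as waiting.

\emph{The matrix.} At the stop we append one row for each colour, with entries $u_j$ on that colour class. We also append one row for each free column $j$, with the single entry $u_j$.

Every entry in column $j$ reduces $u_j^2$ by its own square, so all norms and partial norms are correct. Two columns frozen with the same colour have exactly one further nonzero entry each, and these lie in the same row. Hence the answers $u_iu_j$ are correct. The support of each row is independent in the graph $H$ at the time the row is written. Hence, once a pair has been answered with $0$, no later row meets both columns, and these answers are correct too.

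\emph{Growth of the weights.} We claim that at level $\ell$ a waiting free column has $u_j=s^\ell$ and $\omega_j\ge\lambda^\ell$, while any other free column has $u_j=s^{\ell+1}$ and $\omega_j\ge\lambda^{\ell+1}$. This holds initially. Among the columns that survive a pivot, only those of $I$ change. If $I\ne\emptyset$, the pivot is not stale, so the value $y$ in \eqref{eq:phi} is $\omega_p\ge\lambda^\ell$. The new weight of $j\in I$ is
\[
\frac{\varphi_j+c\,u_jy}{su_j}=\frac{\omega_j+cy}{s}\ge\lambda^{\ell+1},
\]
which proves the claim.

\emph{Length of a level.} The weight of a frozen column does not change. By the claim, a stale pivot is therefore a column that was frozen at an earlier level. Its whole colour class dies with it, and that colour holds no such column for the rest of the level. So a level contains at most $d$ stale pivots.

Now let $\ell<L$, and let $j$ be still free and waiting after some pivot of this level. By the maximality of $I$, at each non-stale pivot of the level so far, $j$ had a neighbour in $B\cup I$. A given neighbour belongs to $I$ at most once during the level, and to $B$ at most once. Since $j$ has at most $d-2$ neighbours, there have been at most $2d-4$ such pivots. So the level ends no later than its $(2d-3)$-th non-stale pivot, and it contains at most $3d-3$ pivots in all.

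Level $L$ ends within $d+1\le3d-3$ pivots. The construction therefore stops at a pivot $p_t$ with
\[
t\le(L+1)(3d-3)\le3x\,(1+8Q/n)=k/2 .
\]

\emph{Conclusion.} The graph $H$ has at most $Q$ edges, so at most $2Q/(d-1)\le n/4$ columns are ever frozen. At least $n-k/2-n/4\ge k$ columns are thus free at the stop. Each has $u_j\ge s^L$, because no column is shrunk at level $L$. Their appended rows give $\sigma_k(A)\ge s^L$.

If $p_t$ is dead, the loss is infinite. Otherwise $y_t=\omega_{p_t}\ge\lambda^L$, and by \eqref{eq:cert} the loss is at least $s^L\lambda^L/\sqrt t\ge(1+c)^L/\sqrt k$. The last statement follows from $L\ge x-2$ by letting $c\to1$, and it is trivial for $x<1$.
\end{proof}

The obvious way to spend $\rho nk$ queries is to look ahead, by computing the rows of $R$ that $\rho k$ tentative pivots would produce. This turns out to be almost useless.

\begin{prop}\label{prop:rows}
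Let $k\le n/2$ and $h\le k-2$. Suppose that a strategy makes its queries by naming, at most $h$ times, a column and requesting its inner products with all the others. Then its worst-case loss is at least $2^{k-h-2}$.
\end{prop}
\begin{proof}
We use the construction of Theorem~\ref{thm:winlow}, with all bundles being single columns. When a live column is named, we set it aside. Its whole remaining norm is placed in a row of its own, and all its queries are answered with $0$. If it is later chosen as a pivot, we reveal that row and change nothing else.

At most $h$ pivots are of this kind, so there is a $(k-h)$-th live pivot, and we stop there. At least $n-h-(k-h-1)>k$ columns are then live, which gives $\sigma_k(A)\ge s^{k-h-1}$. The live pivots form $K_{k-h}$, up to null rows. Apply \eqref{eq:kahan} and let $c\to1$.
\end{proof}

\section{Rank-revealing QR with few cosines}\label{sec:upper}

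We now construct strategies that come close to these bounds. Like tournament pivoting \cite{DGG15}, they replace groups of columns by a few representatives. What makes them cheap is that the inner products within a group, once computed, remain available for all later trailing matrices.

\subsection{Cores and block pivots}

The following notion is in the spirit of the composable core-sets of \citet{IMOR20}.

\begin{defn}
Let $C$ have $n$ columns, and let $P\subseteq V\subseteq[n]$. We call $P$ a \textbf{$(b,\mu)$-core} of $V$ for $C$ if
\begin{equation}\label{eq:core}
C_VC_V^T\preceq\mu\left(C_PC_P^T+\sigma_b(C_P)^2\,\I\right).
\end{equation}
\end{defn}

Comparing the $b$-th eigenvalues of the two sides gives
\begin{equation}\label{eq:coresv}
\sigma_b(C_V)^2\le2\mu\,\sigma_b(C_P)^2 .
\end{equation}
A $(b,\mu)$-core is also a $(b',\mu)$-core for $b'\le b$. By Lemma~\ref{lem:select} in the Appendix, a $(b,2n^3)$-core of $V$ with at most $b$ columns can be found from $2b|V|$ inner products within $V$.

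\begin{lem}\label{lem:rules}
\begin{enumerate}[(i)]
\item Let $V_1,\dots,V_h$ be disjoint, and let $P_i$ be a $(b,\mu)$-core of $V_i$. If $P$ is a $(b,\mu')$-core of $U=\bigcup_iP_i$, then it is a $(b,3h\mu\mu')$-core of $V=\bigcup_iV_i$. All cores here are for the same matrix $C$.
\item If $P$ is a $(b,\mu)$-core of $V$ for $A$ and $t<b$, then it is a $(b-t,\mu)$-core of $V$ for $C^{(t)}$, whichever $t$ pivots were chosen.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), add the inequalities \eqref{eq:core} for the sets $V_i$. Using $\sigma_b(C_{P_i})\le\sigma_b(C_U)$ and then \eqref{eq:coresv}, we get
\[
C_VC_V^T\preceq\mu\left(C_UC_U^T+h\,\sigma_b(C_U)^2\I\right)
\preceq\mu\mu'\left(C_PC_P^T+(1+2h)\,\sigma_b(C_P)^2\I\right).
\]
For (ii), multiply \eqref{eq:core} for $A$ on both sides by the orthogonal projector that maps $A$ to $C^{(t)}$. It remains to note that $\sigma_b(A_P)\le\sigma_{b-t}(C^{(t)}_P)$, by \eqref{eq:weyl}.
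\end{proof}

The next lemma says that a QRP step costs a factor $2$, while a whole core, of any size, costs a factor of order $\sqrt\mu$.

\begin{lem}\label{lem:blocks}
Suppose that the first $t_0\ge0$ pivots are chosen by QRP and the others in $J\ge0$ blocks. Suppose that each block $P$, of size $b$ and chosen after $t$ pivots, is a $(b,\mu)$-core of $[n]$ for $C^{(t)}$. Then the loss is at most
\[
\sqrt n\;2^{t_0}\left(1+\sqrt{2\mu}\right)^J .
\]
\end{lem}
\begin{proof}
We regard QRP steps as blocks of size one. For a block $P$ chosen after $t$ pivots, write $C=C^{(t)}$, and let $T_P$ be the triangular factor of $C_P$. Define
\[
Z_0=\I,\qquad Z_{t+b}=Z_t\,(\I-\I_PX),\qquad X=C_P^+C .
\]
Then $AZ_t=C^{(t)}$, and column $j$ of $Z_t$ is supported on $j$ and the first $t$ pivots. Place the matrices $Z_t\I_PT_P^{-1}$ side by side. The result is supported on the $k$ pivot rows, and $A$ maps it to the first $k$ columns of the orthogonal factor. Its nonzero rows therefore form $R_{11}^{-1}$, and
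\begin{equation}\label{eq:sum}
\Vert R_{11}^{-1}\Vert\le\sum_{\text{blocks}}\frac{\Vert Z_t\I_P\Vert}{\sigma_{\min}(C_P)} .
\end{equation}

In a QRP step the entries of $X$ have modulus at most $1$. So for $t\le t_0$ the columns of $Z_t$ have $1$-norm at most $2^t$, and $\Vert Z_{t_0}\Vert\le\sqrt n\,2^{t_0}$. The pivot has norm at least $\sigma_k(A)/\sqrt n$, by \eqref{eq:weyl} and \eqref{eq:colnorm}. These steps contribute at most $\sqrt n\,2^{t_0}/\sigma_k(A)$ to \eqref{eq:sum}.

For the other blocks, put $\theta=\sqrt{2\mu}$. By \eqref{eq:coresv} and \eqref{eq:weyl},
\[
\sigma_b(C_P)\ge\sigma_{t+b}(A)/\theta\ge\sigma_k(A)/\theta>0 .
\]
Multiplying \eqref{eq:core} by $C_P^+$ and its transpose gives $XX^T\preceq2\mu\I$. Hence $\Vert Z_{t+b}\Vert\le(1+\theta)\Vert Z_t\Vert$. Altogether,
\[
\sigma_k(A)\Vert R_{11}^{-1}\Vert\le\sqrt n\,2^{t_0}\Big(1+\sum_{i=0}^{J-1}\theta(1+\theta)^i\Big)=\sqrt n\,2^{t_0}(1+\theta)^J.\qedhere
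\]
\end{proof}

For $J=0$ this is the classical bound $\sqrt n\,2^k$ for QRP. Note also that, when $t+b\le k$, a $(b,\mu)$-core of $[n]$ for $C^{(t)}$ with at most $b$ columns has $\sigma_b(C^{(t)}_P)>0$. It thus consists of exactly $b$ new columns and is an admissible block.

\subsection{QR factorization with stored cosines}

Algorithm~\ref{alg:stored} computes the cosines inside fixed groups once. At each block step it uses them to discard most of every group without any new query. Only the remaining columns are compared across groups.

\begin{algorithm}[h]
\caption{QR with stored cosines $(A,k,\rho)$}
\label{alg:stored}
\begin{algorithmic}[1]
\State set $g=\lfloor\rho k\rfloor$ and $b=\lfloor\rho g/8\rfloor$; if $b=0$, run QRP and return
\State split $[n]$ into $h=\lceil n/g\rceil$ groups $V_1,\dots,V_h$ of size at most $g$
\State query all pairs within each group, and set $t=0$\label{st:groups}
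\While{$t<k$}
\State set $b'=\min\{b,k-t\}$
\State find a $(b',2n^3)$-core $P_i$ of each $V_i$ for $C^{(t)}$, with $|P_i|\le b'$\label{st:local}
\State find a $(b',2n^3)$-core $P$ of $\bigcup_iP_i$ for $C^{(t)}$, with $|P|\le b'$\label{st:global}
\State pivot on the columns of $P$, and set $t=t+b'$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:budup}
Let $1\le k\le n$ and $0<\rho\le1$. Algorithm~\ref{alg:stored} makes at most $\rho nk$ queries and at most $19/\rho^2$ block steps, and its loss is at most $n^{86/\rho^2}$.
\end{thm}
\begin{proof}
If $b=0$, then $\rho(\rho k-1)<8$, so $k<9/\rho^2$. The bound $\sqrt n\,2^k$ for QRP then suffices. Assume $b\ge1$. Then $n\ge g\ge8$, so $g\ge8\rho k/9$ and $b\ge\rho g/16\ge\rho^2k/18$. The number of blocks is $J=\lceil k/b\rceil\le19/\rho^2$.

Step~\ref{st:groups} makes at most $ng/2\le\rho nk/2$ queries. Step~\ref{st:local} makes none, by \eqref{eq:gram}. Step~\ref{st:global} makes at most $2b'hb$, by Lemma~\ref{lem:select}. Since $h\le2n/g$, the total over all blocks is at most
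\[
2khb\le4nkb/g\le\rho nk/2 .
\]

By Lemma~\ref{lem:rules}(i), each block is a $(b',12n^7)$-core of $[n]$. Lemma~\ref{lem:blocks} bounds the loss by $\sqrt n\,(6n^{7/2})^J\le n^{1/2+9J/2}\le n^{86/\rho^2}$.
\end{proof}

Together with Theorem~\ref{thm:budlow}, this locates the price of \eqref{eq:rr} within a logarithmic factor.

\begin{cor}\label{cor:bud}
Let $k\le n/2$ and $k/\log n\to\infty$. If $\Lb(n,k,Q)$ is bounded by a polynomial in $n$, then $Q=\Omega(nk/\log n)$. It is bounded by a polynomial whenever $Q=\Omega(nk)$.
\end{cor}
\begin{proof}
A polynomial bound forces $nk/(6n+48Q)=O(\log n)$ in Theorem~\ref{thm:budlow}, and the term $6n$ is $o(nk/\log n)$. The converse is Theorem~\ref{thm:budup} with $\rho$ constant.
\end{proof}

\subsection{QR factorization with a large window}

A strategy with a window cannot compute all the stored cosines before its first pivot. We let it follow QRP while the windows sweep the matrix once. Theorem~\ref{thm:winlow} says that this initial loss is unavoidable. We show that, for large windows, all the remaining pivots together cost only a polynomial factor.

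\begin{thm}\label{thm:winup}
For every $0<\varepsilon\le1/2$ there is a constant $\alpha(\varepsilon)$ such that, for all $1\le k\le n$ and $n^{1/2+\varepsilon}\le w\le n$,
\[
\Lw(n,k,w)\le n^{\alpha(\varepsilon)}\;2^{(1+8n^{-\varepsilon/2})\,n/w}.
\]
\end{thm}
\begin{proof}
For $n$ below any threshold depending on $\varepsilon$, QRP satisfies the bound with a suitable $\alpha(\varepsilon)$. So we assume that $n$ is large. Set $a=\lfloor n^{\varepsilon/2}\rfloor\ge9$, and note that $w^2\ge a^4n$. Let $B_1=\lfloor w/a\rfloor$ and $B_{i+1}=aB_i$.

\emph{Tournaments.} A tournament of rank $B$ works on the original matrix $A$, whose inner products are available through \eqref{eq:gram}. Put $g=\max\{w,aB\}$ and $V_0=[n]$. While $|V_j|>g$, split $V_j$ into $\lceil|V_j|/g\rceil$ groups of size at most $g$ and query all pairs within each group. Replace each group by a $(B,2n^3)$-core with at most $B$ columns, and let $V_{j+1}$ be the union of these cores. When $|V_j|\le g$, query all pairs in $V_j$ and return this set.

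We have $|V_{j+1}|\le2|V_j|/a$. Hence there are $D=O(1/\varepsilon)$ levels, and
\[
\textstyle\sum_j|V_j|\le(1+4/a)\,n\le2n .
\]
By Lemma~\ref{lem:rules}(i), applied from the last level back to the first, the returned set is a $(B,\mu)$-core of $[n]$ for $A$, with $\mu=(6n^4)^D$.

\emph{Number of windows.} For $B=B_1$ we have $g=w$, so each group takes one window. This tournament uses
\[
t_0\le(1+4/a)\,n/w+D
\]
windows. Since $B_1\ge w/(2a)\ge a^3n/(2w)$, we have $t_0\le B_1/2$ for large $n$.

For $B=B_{i+1}$ we have $g=a^2B_i\ge w$. A set of at most $g'$ columns, with $g'\ge w$, splits into at most $4g'/w$ pieces of size at most $w/2$. Its pairs are thus covered by $8(g'/w)^2$ windows. The levels before the last contain at most $4n/g$ groups, and the last set has at most $\min\{g,n\}$ columns. This tournament therefore uses at most
\[
32\,\frac{gn}{w^2}+8\,\frac{gn}{w^2}\le\frac{40B_i}{a^2}\le\frac{B_i}{2}
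\]
windows.

\emph{The strategy.} We choose the first $t_0$ pivots by QRP and use their windows for the tournament of rank $B_1$. If $k\le t_0$, we are done by Lemma~\ref{lem:blocks}. Otherwise, let $t_i=\min\{B_i,k\}$ for $i\ge1$, and let block $i$ consist of the pivots numbered $t_{i-1}+1,\dots,t_i$. Unless it is the last block, it contains at least $B_i/2$ pivots. We use their windows for the tournament of rank $B_{i+1}$.

When block $i$ begins, the tournament of rank $B_i$ has thus returned a set $V$, all of whose inner products are known. Put $t=t_{i-1}$ and $b=t_i-t\le B_i-t$. By Lemma~\ref{lem:rules}(ii), $V$ is a $(b,\mu)$-core of $[n]$ for $C^{(t)}$. Without new queries we find a $(b,2n^3)$-core of $V$ with at most $b$ columns, and we take it as block $i$. By Lemma~\ref{lem:rules}(i) it is a $(b,6n^3\mu)$-core of $[n]$.

There are $O(1/\varepsilon)$ blocks, so Lemma~\ref{lem:blocks} bounds the loss by $2^{t_0}n^{O(1/\varepsilon^2)}$. Since $4/a\le8n^{-\varepsilon/2}$, the result follows.
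\end{proof}

\begin{cor}\label{cor:win}
Let $1\le w\le n$ and $n\to\infty$.
\begin{enumerate}[(i)]
\item For $k\le n/2$, the loss $\Lw(n,k,w)$ is bounded by a polynomial in $n$ if and only if $\min\{k,n/w\}=O(\log n)$.
\item Fix $0<\varepsilon<1/2$. If $k=o(n)$, and $w\le n/k$ or $w\ge n^{1/2+\varepsilon}$, then
\[
\log_2\Lw(n,k,w)=(1+o(1))\min\{k,n/w\}+O(\log n).
\]
In particular, this holds for every $w$ when $k\le n^{1/2-\varepsilon}$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:winlow} gives $\log_2\Lw\ge(1-k/n)\min\{k,n/w\}-3$, which proves both lower bounds. QRP gives $\log_2\Lw\le k+O(\log n)$, and Theorem~\ref{thm:winup} gives the bound in terms of $n/w$. For (i), note that $n/w=O(\log n)$ implies $w\ge n^{3/4}$ for large $n$.
\end{proof}

\section{Implementation issues}\label{sec:impl}

A query costs about $2m$ flops, while $k\ll\min\{m,n\}$ Householder steps cost about $4mnk$. The queries of Algorithm~\ref{alg:stored} thus add a fraction of about $\rho/2$ to the factorization. The remaining work of both strategies is performed on stored inner products. It is polynomial in $n$ and independent of $m$, but we have not tried to minimize it, nor the constants in the exponents.

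The stored inner products are updated through \eqref{eq:gram}. In floating point this suffers from the same cancellation as the downdating of partial column norms. We make no claim about stability and report no experiments. The purpose of Section~\ref{sec:upper} is to show how close the lower bounds are to the truth.

\section{Conclusions}\label{sec:concl}

We have measured how far the approach of Deviation Maximization can be taken by deterministic strategies without exchanges. For $\log n\ll k\le n/2$, a polynomial bound on $\sigma_k(A)/\sigma_{\min}(R_{11})$ needs a window of order $n/\log n$, or a budget within a logarithmic factor of $nk$ cosines. A window of that order suffices, and so does any constant fraction of $nk$. A block size chosen to fit the cache therefore cannot give such a bound, however the candidates are selected.

Two gaps remain. For $Q=\rho nk\ge n$ and $k\le n/2$, our bounds are $2^{\Omega(1/\rho)}/(4\sqrt k)$ and $n^{O(1/\rho^2)}$, and we do not know the correct dependence on $\rho$. For windows with $n/k<w<n^{1/2+\varepsilon}$, we do not know whether the exponent in Theorem~\ref{thm:winlow} can be attained. Lower bounds for randomized strategies, and for strategies allowed a few exchanges, would require different constructions.

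\appendix

\section{Auxiliary results}

\subsection{About singular values}
Deleting rows or columns does not increase $\sigma_i$, for any fixed $i$. Deleting columns from a matrix of full column rank does not decrease its smallest singular value. We also use Weyl's inequality
\begin{equation}\label{eq:weyl}
\sigma_{i+t}(M)\le\sigma_i(M')\qquad\text{if }\rank(M-M')\le t,
\end{equation}
and, for a matrix with columns $\mathbf m_j$, at most $n$ in number,
\begin{equation}\label{eq:colnorm}
\Vert M\Vert\le\sqrt n\,\max_j\Vert\mathbf m_j\Vert .
\end{equation}

\subsection{About local maximum volume}
For a matrix $C$ and an index set $P$, let $\vol(P)=\det(C_P^TC_P)^{1/2}$. Suppose that $\vol(P)>0$, and write $\mathbf c_j=C_P\mathbf x_j+\mathbf f_j$ with $\mathbf f_j$ orthogonal to the range of $C_P$. Let $\mathbf h_p^T$ be the row of $C_P^+$ that corresponds to $p\in P$. For $j\notin P$, Lemma~3.1 of \cite{GEi96} states that
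\begin{equation}\label{eq:swap}
\frac{\vol\big((P\setminus\{p\})\cup\{j\}\big)^2}{\vol(P)^2}=x_{pj}^2+\Vert\mathbf f_j\Vert^2\Vert\mathbf h_p\Vert^2 .
\end{equation}
The next lemma is the algorithm of \cite{GEi96} with threshold $\sqrt n$, together with a count of its inner products. Its exchanges are only tentative: they take place before any of these columns becomes a pivot.

\begin{lem}\label{lem:select}
Let $C$ have $n$ columns of known norms, and let $V\subseteq[n]$ and $b\ge1$. A $(b,2n^3)$-core $P$ of $V$ for $C$, with $|P|\le b$, can be found from at most $2b|V|$ inner products within $V$, in a polynomial number of arithmetic operations.
\end{lem}
\begin{proof}
Let $r=\min\{b,\rank(C_V)\}$. If $r=0$, take $P=\emptyset$. Otherwise simulate $r$ steps of QRP on $C_V$, which requires the inner products of the $r$ selected columns with $V$. By \eqref{eq:weyl} and \eqref{eq:colnorm}, the $i$-th diagonal entry is at least $\sigma_i(C_V)/\sqrt n$. So the selected set $P$ has
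\[
\vol(P)\ge n^{-r/2}\prod_{i\le r}\sigma_i(C_V),
\]
while no $r$ columns of $V$ have volume larger than $\prod_{i\le r}\sigma_i(C_V)$.

As long as replacing one column of $P$ by a column of $V$ multiplies the volume by more than $\sqrt n$, perform such a replacement. This happens fewer than $r$ times. The ratios \eqref{eq:swap} are determined by the norms and by the inner products of $P$ with $V$, so each replacement requires at most $|V|$ new ones. The total is at most $2b|V|$.

At termination, \eqref{eq:swap} gives $|x_{pj}|\le\sqrt n$ and $\Vert\mathbf f_j\Vert\max_p\Vert\mathbf h_p\Vert\le\sqrt n$ for $j\in V\setminus P$, and both bounds are trivial for $j\in P$. If $r<b$, all the $\mathbf f_j$ vanish. If $r=b$, then $\max_p\Vert\mathbf h_p\Vert\ge1/(\sqrt r\,\sigma_b(C_P))$. In both cases $\Vert\mathbf f_j\Vert\le n\,\sigma_b(C_P)$.

Thus $C_V=C_PX+F$ with $\Vert X\Vert^2\le n^3$ and $\Vert F\Vert^2\le n^3\sigma_b(C_P)^2$, and
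\[
C_VC_V^T\preceq2\,C_PXX^TC_P^T+2\,FF^T\preceq2n^3\left(C_PC_P^T+\sigma_b(C_P)^2\,\I\right).\qedhere
\]
\end{proof}

\end{document}
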